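# Statistical and Computational Limits of Fault Tolerant Learning with One-Time Client Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated learning (FL) with non-IID data has an error floor when some clients upload faulty updates. DiverseFL tries to avoid this floor by having every client give a small data sample, once, to a secure enclave, which then tests each client against its own sample. We determine how accurate such a design can be, and when per-client tests are the right ones. Consider $N$ clients of which $f$ are faulty, $s$ shared points per client, and $\sigma$-sub-Gaussian gradient noise in dimension $d$. The faults may be adaptive and coordinated, but they do not see which points were shared. When $d$ is large and a constant fraction of the clients is normal, the optimal error is
$$\varphi\cdot\frac{\sigma d^{1/4}}{N\sqrt s}.$$
Up to logarithms, $\varphi=f$ for per-client filters and $\varphi=f^{3/4}$ for unrestricted protocols. Under the planted clique conjecture, $\varphi=\min\{f,\,f^{1/2}N^{1/4}\}$ for polynomial-time protocols, up to $N^{o(1)}$. Our algorithm, *WitnessFL*, attains all three rates while reusing the same samples in every round. It needs no honest majority, no convexity and no bound on heterogeneity. As a consequence, the fraction of data that must be shared to match a fault-aware oracle vanishes as the dimension and the datasets grow.

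## I. Introduction

A server that sees only gradients cannot tell a faulty client from a client with unusual data. If $f$ of the $N$ clients are faulty and the normal gradients differ by $\beta$ in root mean square, every algorithm has worst-case gradient error $\Omega(\beta\sqrt{f/N})$ [2]. Matching algorithms are known [3], [4]. To go below this floor one needs more structure, such as a shared representation [5], or more information, such as a dataset at the server [6], [7].

DiverseFL [1] supplies the information client by client. Before training, each client sends $s$ clean points to a trusted execution environment (TEE). The TEE computes a *guiding update* from these points and discards any upload that is too far from it in direction or length. In experiments, sharing 1–3% of the data nearly matches *OracleSGD*, which knows the faulty clients and ignores them.

The analysis in [1] does not explain this. Its error term is proportional to $\beta+\sigma\sqrt{d/s}$, so it retains the heterogeneity and does not shrink with $f/N$. Its contraction factor is also at least $\sqrt{1-x^2}+x>1$, where $x=\mu/(2L)$ for $\mu$-strongly convex, $L$-smooth losses. This leaves two questions. How small can the samples be? Is anything lost by testing the clients one at a time?

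The closest theory concerns a single round with Gaussian noise. One could estimate the total bias of the uploads and subtract it. This is the column-sparse estimation problem of Collier and Dalalyan [8]. Their bounds show that it costs $\sigma\sqrt{fd/s}/N$ even when the faulty clients are known. Their analysis of group thresholding also contains the term $fd^{1/4}$.

Our other two exponents appear in robust mean testing. Canonne et al. [9] found a statistical–computational gap between them, supported by a low-degree bound and by a reduction from a variant of planted clique [10]. A tester outputs one bit about one dataset with known covariance, and it may discard good points. The TEE has a different task. It must name faulty clients, keep every normal client, and continue to do so while the faults react to its decisions. In our hard instances, the mere presence of faults can be easy to detect.

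**Our contributions.** We keep the architecture of [1], with one sample per client and one gradient per upload, and characterize what it can achieve.

- *Fault mitigation at the $d^{1/4}$ scale.* WitnessFL uses one part of the samples to find suspicious directions and another part to test each client along them. With high probability it never removes a normal client. Its error does not depend on heterogeneity and grows only logarithmically with the number of rounds (Theorem 1). Up to logarithms, its strongest variant improves on bias subtraction by a factor $(d/f)^{1/4}$, because removing a client does not require estimating its bias.

- *Statistical limits.* No protocol beats $\varphi=f^{3/4}$, however many rounds it uses. No per-client filter beats $\varphi=f$ (Theorem 2).

- *Computational limits.* Under the standard planted clique conjecture, no polynomial-time protocol beats $\varphi=\min\{f,f^{1/2}N^{1/4}\}$ by a polynomial factor (Theorem 3). Thus per-client testing is the best efficient approach up to about $\sqrt N$ faulty clients, and it is suboptimal beyond that point.

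Several ingredients are borrowed. Correlating an individual with a sum is a tracing statistic [9], [11]. Subset scans appear in [8], and filtering with split samples appears in [9]. We handle sample reuse with description-length arguments from adaptive data analysis [12], [13]. The reduction builds on those for sparse PCA and submatrix detection [14]–[16]. To cover $f>\sqrt N$, we hide the unknown clique among many groups that the reduction plants itself.

## II. Problem Setup

This section describes the training protocol, the faults, and the benchmark.

### A. Federated Learning with Guiding Samples

There are $N\ge2$ clients. Client $j$ has a distribution $\mathcal D_j$ and a loss $F_j(\theta)=\mathbb E_{\zeta\sim\mathcal D_j}\,l(\theta;\zeta)$, with $\nabla F_j=\mathbb E\nabla l$. The distributions need not be related. For $S\subseteq[N]$, write $F_S=|S|^{-1}\sum_{j\in S}F_j$.

In the offline phase, the TEE receives $s$ independent draws from each $\mathcal D_j$. In round $i\in[R]$ it broadcasts $\theta^{(i-1)}$, and a normal client uploads $z_j=\nabla F_j(\theta^{(i-1)})$. If $\mathcal D_j$ is uniform on a local dataset, this is the full-batch gradient. A *protocol* is any randomized rule that chooses the broadcast models and a final model $\hat\theta$ from the samples and uploads.

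*Assumption 1 (Gradient noise).* One of the following holds for all $j$ and $\theta$, where $X=\nabla l(\theta;\zeta)-\nabla F_j(\theta)$ and $\zeta\sim\mathcal D_j$.

- (a) The model has dimension at most $d$, and $\mathbb E e^{\langle u,X\rangle}\le e^{\sigma^2\|u\|^2/2}$ for all $u$. In this case set $\gamma=0$.
- (b) $\mathbb E\langle u,X\rangle^2\le\sigma^2\|u\|^2$ for all $u$, and $\|X\|\le\sigma\sqrt d$. In this case set $\gamma=\sigma\sqrt d$.

Case (b) suits finite datasets. There $d$ is an effective dimension, and the number of model parameters is arbitrary.

### B. Fault Model

An unknown set $\mathcal F$ of at most $f$ clients is faulty, where $1\le f\le N-1$. Let $\mathcal N=[N]\setminus\mathcal F$. As in [1], the data and the offline phase are clean.

During training, one computationally unbounded adversary chooses all uploads of $\mathcal F$. It knows the protocol and every $\mathcal D_j$. It sees all models, all uploads, and which clients are removed and when. It does not see the draws stored in the TEE.

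**Remark 1.** The last condition is our addition to the model of [1]. It holds if each client, while still working correctly, erases the record of which points it drew. All fault types simulated in [1] satisfy it. Without it, a client could reflect its true gradient about its guiding gradient. This only flips the sign of their difference, yet it creates a bias of order $\sigma\sqrt{d/s}$.

### C. The Oracle Benchmark

A faulty client can upload correct gradients throughout, so no protocol can isolate $\mathcal N$ exactly. Call $S$ *admissible* if $\mathcal N\subseteq S\subseteq[N]$, and define
$$\operatorname{err}(\hat\theta)=\min_{S\text{ admissible}}\|\nabla F_S(\hat\theta)\|.$$
Each admissible $F_S$ includes every normal client and uses only clean data. It is the objective of OracleSGD for the smaller faulty set $[N]\setminus S$.

Throughout, $c$ and $C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

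## III. The Proposed WitnessFL Algorithm

### A. Description of WitnessFL

Fix $\delta\in(0,1)$, let $\Lambda=\lceil\ln(64RN^3s/\delta)\rceil$, and assume $s\ge32\Lambda$. Let $m$ be the largest multiple of $8\Lambda$ with $4m\le s$, so that $m\ge s/8$. Set
$$\tau=\sigma\sqrt{32\Lambda/m}.$$
The active set $S$ is initially $[N]$. For vectors indexed by clients, a set subscript denotes a sum, as in $x_T=\sum_{j\in T}x_j$.

**Step 1: Splitting the samples.** Before training, the TEE takes four disjoint parts of size $m$ from each sample. It divides part 4 into $8\Lambda$ equal blocks.

**Step 2: Client uploads.** In round $i$, every $j\in S$ uploads a vector $z_j$. A missing upload is read as zero.

**Step 3: Residuals.** Let $g_j^1,g_j^2,g_j^3$ be the average gradients at $\theta^{(i-1)}$ over parts 1, 2 and 3 of client $j$'s sample. The TEE computes
$$x_j=z_j-g_j^1,\qquad y_j=z_j-g_j^2,\qquad r_j=z_j-g_j^3 .$$

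**Step 4: Fault identification.** To test client $j$ along $u\ne0$, the TEE computes $\langle z_j-g,\,u/\|u\|\rangle$ for the average gradient $g$ of each block of $j$'s part 4. The client fails if the median of these numbers exceeds $\tau$. In one *pass*, every $j\in S$ is tested along the nonzero vectors among the following:

1. its own residual $r_j$;
2. the pooled residual $x_S$;
3. the vectors $x_{T_k}$ for $k=1,\dots,|S|$, where $T_k$ maximizes $\langle x_T,y_T\rangle$ over the $k$-subsets $T$ of $S$.

Clients that fail a test are removed from $S$ permanently. Passes are repeated until one removes nobody. The *local* variant uses only item 1, the *fast* variant uses items 1 and 2, and the *scan* variant uses all three.

**Step 5: Aggregation.** Let $S_i$ be the resulting active set. The TEE sets $\hat g_i=z_{S_i}/|S_i|$ and $\theta^{(i)}=\theta^{(i-1)}-\alpha\hat g_i$, where $\alpha$ is the learning rate. It halts if $S_i$ is empty. After $R$ rounds, it outputs $\hat\theta=\theta^{(i-1)}$ for an $i$ that minimizes $\|\hat g_i\|$.

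**Remark 2.** No variant needs to know $f$. A pass of the local or fast variant takes time linear in the total size of the guiding gradients. The scan variant takes exponential time.

### B. Effectiveness of the Three Directions

The following heuristic explains the exponents. Suppose that guiding gradients have unit noise per coordinate, and that all faulty clients add the same small vector $v$.

Along a faulty client's own residual, $v$ has a component of about $\|v\|^2/\sqrt d$. Along the pooled residual, the component is about $f\|v\|^2/\sqrt{Nd}$. Along the sum of the faulty residuals, it is about $f\|v\|^2/\sqrt{fd}$. A test notices a component of order one. The total bias $f\|v\|$ that escapes notice is therefore $d^{1/4}$ times $f$, $f^{1/2}N^{1/4}$ and $f^{3/4}$, respectively.

## IV. Results

All proofs are in the Appendix.

### A. Performance of WitnessFL

**Theorem 1.** Let Assumption 1 hold with $d\ge N$, and let $s\ge32\Lambda$. Put $\varphi=f$ for the local variant, $\varphi=\min\{f,f^{1/2}N^{1/4}\}$ for the fast variant, and $\varphi=f^{3/4}$ for the scan variant. Against every adversary, with probability at least $1-\delta$, every $S_i$ is admissible and, for all $i\in[R]$,
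$$\|\hat g_i-\nabla F_{S_i}(\theta^{(i-1)})\|\le\Delta:=\frac{C}{N-f}\left(\varphi\,\sigma d^{1/4}\sqrt{\frac{\Lambda}{s}}+\frac{\gamma f\Lambda}{s}\right).\tag{1}$$
If also each $F_j$ is nonnegative with $L$-Lipschitz gradient, and $\alpha=1/L$, then on the same event
$$\operatorname{err}(\hat\theta)\le3\Delta+\sqrt{\frac{2L\sum_jF_j(\theta^{(0)})}{(N-f)R}}.\tag{2}$$

To compare with OracleSGD, suppose each client holds $n$ points, and let $h=N-f$. Under Assumption 1, a gradient computed from $hn$ points can have sampling error $\sigma\sqrt{d/(hn)}$. The bound $\Delta$ falls below this level once
$$\frac sn\ \ge\ C\Lambda\left(\frac{\varphi^2}{h\sqrt d}+\frac{f}{\sqrt{hn}}+\frac1n\right).$$
The middle term is needed only in case (b). Apart from the logarithm $\Lambda$, this fraction tends to zero as $d$ and $n$ grow. Subtracting an estimate of the bias instead requires $s/n\gtrsim fh/N^2$ in every dimension.

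### B. Optimality

A *Gaussian instance* has $l(\theta;\zeta)=\frac12\|\theta-\zeta\|^2$ and $\mathcal D_j=\mathsf N(\mu_j,\sigma^2I_d)$. It satisfies Assumption 1(a). A protocol *achieves error* $\varepsilon$ if $\operatorname{err}(\hat\theta)\le\varepsilon$ with probability at least $0.99$, on every Gaussian instance and against every adversary.

On these instances, the step $\hat\theta=\theta^{(0)}-\hat g_1$ gives $\nabla F_S(\hat\theta)=\nabla F_S(\theta^{(0)})-\hat g_1$. Lower bounds on the final error therefore also apply to the aggregation error in (1).

A *per-client filter* keeps or discards each upload using only that client's upload and sample, and averages the uploads it keeps. DiverseFL and our local variant are examples. We measure its error after the single step above, taking $\hat\theta=0$ if it keeps nothing.

**Theorem 2.** Let $d\ge5N$ and $s\ge1$.

- (a) A protocol that achieves error $\varepsilon$, with any number of rounds, has $\varepsilon\ge c\,f^{3/4}\sigma d^{1/4}/(N\sqrt s)$.
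- (b) If also $d\ge2f^2$, a per-client filter that achieves error $\varepsilon$ has $\varepsilon\ge c\,f\sigma d^{1/4}/(N\sqrt s)$.

In case (a) of Assumption 1, both bounds match (1) up to $O(\sqrt\Lambda)$ whenever a constant fraction of the clients is normal. This includes faulty majorities.

### C. Limits of Efficient Fault Mitigation

*Planted clique conjecture.* For each $\kappa\in(0,1/2)$, no randomized polynomial-time algorithm distinguishes $G(n,1/2)$ from $G(n,1/2)$ with a randomly planted clique of size $\lfloor n^\kappa\rfloor$, with advantage at least $1/2$ for all large $n$.

As usual for Gaussian problems, algorithms may use real arithmetic and draw Gaussian variables.

**Theorem 3.** Assume the planted clique conjecture. Let $f,d,s$ be efficiently computable, polynomially bounded functions of $N$. Suppose that $f=\Theta(N^\omega)$ for some $\omega\in(0,1]$ and that $d/N^3\to\infty$. Then, for every $\eta>0$, no polynomial-time protocol achieves error
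$$N^{-\eta}\cdot\min\{f,\ f^{1/2}N^{1/4}\}\cdot\frac{\sigma d^{1/4}}{N\sqrt s}$$
for all large $N$.

When a constant fraction of the clients is normal, the fast variant is therefore optimal among efficient protocols up to $N^{o(1)}$. Efficiency costs a factor $\min\{f,N/f\}^{1/4}$ in error, which is largest at $f=\sqrt N$.

## V. Conclusion

Hidden one-time samples let a TEE control faulty uploads at the scale $d^{1/4}$, although the guiding gradients themselves have error of scale $\sqrt d$. We found the optimal dependence on the number of faults for per-client, polynomial-time and unrestricted protocols. The results support the per-client principle of DiverseFL up to about $\sqrt N$ faulty clients. Beyond that, one additional pooled test gives the best efficient rate.

Our results concern exact local gradients and a bound $f$ on the number of clients that ever fail. They do not cover mini-batch noise or the readmission of removed clients. We do not claim that the $\gamma$ term in (1) is optimal, and Theorem 3 is proved only for $d\gg N^3$.

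## Appendix A. Convergence Analysis

We prove Theorem 1 using four lemmas. Condition on the adversary's randomness, so that it is deterministic. In any pass, let $\theta$ be the current model and let $b_j=z_j-\nabla F_j(\theta)$ be the *bias* of client $j$. Put $\nu=\sigma/\sqrt m$. Every pass either removes a client or ends a round, so there are at most $R+N$ passes.

**Lemma 1.** Fix $\theta$ and a vector $b$. Let $X$ and $Y$ be independent, each a sum of at most $M$ independent noise vectors at $\theta$. Let $t\ge\max\{1,\ln M\}$ and $w=\sigma\sqrt{Mt}+\gamma t$. With probability at least $1-e^{-t}$,
$$|\langle b,X\rangle|,\ |\langle b,Y\rangle|\le Cw\|b\|,\qquad \|X\|\le C(\sigma\sqrt{Md}+w),$$
$$|\langle X,Y\rangle|\le C(\sigma^2M\sqrt{dt}+w^2).$$

*Proof.* We apply each tail bound at a large constant multiple of $t$, so that the failure probabilities sum to at most $e^{-t}$.

In case (a), the first claim is the sub-Gaussian tail bound. The second follows by a union bound over a $1/2$-net of the sphere, of size at most $5^d$. Conditioning on $X$ gives $|\langle X,Y\rangle|\le C\sigma\sqrt{Mt}\,\|X\|$, which implies the third.

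In case (b), the first claim is Bernstein's inequality. For the second, $\mathbb E\|X\|\le\sigma\sqrt{Md}$, and [18, Theorem 1.1] gives
$$\mathbb P(\|X\|\ge\mathbb E\|X\|+x)\le\exp\left(-\frac{x^2}{2M\sigma^2+4\gamma\mathbb E\|X\|+3\gamma x}\right).$$
Take $x=C(\mathbb E\|X\|+w)$.

For the third claim, write $Y=\sum_iY_i$. Condition on $Y_i$, apply the first claim, and take a union bound using $t\ge\ln M$. This gives $|\langle X,Y_i\rangle|\le H:=C\gamma w$ for all $i$. Given $X$, the variables $\min\{\langle X,Y_i\rangle,H\}$ are independent and at most $H$. They have nonpositive means and second moments at most $\sigma^2\|X\|^2$. The one-sided Bernstein inequality bounds their sum by $C(\sigma\sqrt{Mt}\,\|X\|+Ht)$. On the preceding event this sum equals $\langle X,Y\rangle$. Now use the bound on $\|X\|$ and $Ht\le Cw^2$, and repeat the argument for $-Y$. ∎

**Lemma 2.** With probability at least $1-\delta/2$, the following hold in every pass and for every active client $j$.

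- (i) Each test of $j$ along a vector $u$ has a median within $\tau$ of $\langle b_j,u/\|u\|\rangle$.
- (ii) With $w_0=\nu\sqrt\Lambda+\gamma\Lambda/m$, we have $|\langle b_j,r_j-b_j\rangle|\le Cw_0\|b_j\|$ and $\|r_j-b_j\|\le C(\nu\sqrt d+w_0)$.

*Proof.* Fix $j$, and condition on all samples except parts 3 and 4 of client $j$. These two parts affect the execution only through the removal of $j$. Consider the modified execution in which $j$ is never removed. Its models, uploads and active sets are now fixed, as are its directions of types 2 and 3. Its directions $r_j$ depend on part 3 but not on part 4.

In any test of $j$ in the modified execution, the block values are therefore conditionally independent given the direction. Each has mean $\langle b_j,u/\|u\|\rangle$ and variance at most $8\Lambda\sigma^2/m=\tau^2/4$. By Chebyshev's inequality, each deviates by more than $\tau$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $e^{-\Lambda}$. By Lemma 1 with $M=m$ and $t=\Lambda$, claim (ii) fails in a given pass with probability at most $e^{-\Lambda}$.

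The real and modified executions perform the same tests up to and including the pass that removes $j$. Summing over all $j$, the failure probability is at most $N(R+N)(N+3)e^{-\Lambda}\le\delta/2$. ∎

On this event no normal client is removed, since its bias is zero. Moreover, a client that passes a test along $u$ satisfies
$$\langle b_j,u\rangle\le2\tau\|u\|.\tag{3}$$
Inequality (3) also holds trivially for $u=0$.

**Lemma 3.** For $p\in\{f,N\}$, let $w_p=\nu\sqrt{pf\Lambda}+\gamma f\Lambda/m$. Write $\xi_T=x_T-b_T$ and $\xi'_T=y_T-b_T$. With probability at least $1-\delta/2$, in every pass preceded by at most $f$ removals,
$$|\langle b_T,\xi_T\rangle|,\ |\langle b_T,\xi'_T\rangle|\le Cw_p\|b_T\|,\qquad\|\xi_T\|\le C(\nu\sqrt{pd}+w_p),$$
$$|\langle\xi_T,\xi'_T\rangle|\le C(\nu^2p\sqrt{df\Lambda}+w_p^2).$$
These bounds hold with $p=N$ for $T=S$, and with $p=f$ for all $T\subseteq S$ of size at most $f$.

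*Proof.* A *history* consists of a pass number and a list of at most $f$ earlier removals, each given by a client and a pass number. Step 5 uses the samples only through the active set. Hence a history determines $\theta$, $S$ and all the $b_j$, without reference to the samples.

The number of pairs of a history and a relevant set $T$ is at most
$$(R+N)\,\big(1+N(R+N)\big)^f\,\big(1+(N+1)^f\big)\le e^{3f\Lambda}.$$
For each fixed pair, $-m\xi_T$ and $-m\xi'_T$ are independent sums of at most $pm$ independent noise vectors. Apply Lemma 1 with $M=pm$ and $t=4f\Lambda$. The total failure probability is at most $e^{-f\Lambda}\le\delta/2$. ∎

**Lemma 4.** Suppose that at most $k$ clients of $T$ have nonzero bias, and that all clients of $T$ satisfy (3) for $u=b_T+\xi$. If $|\langle b_T,\xi\rangle|\le w\|b_T\|$ and $\|\xi\|\le M+w$, then
$$\|b_T\|\le\sqrt{2k\tau M}+3k\tau+2w.$$

*Proof.* Summing (3) over the biased clients gives
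$$\|b_T\|^2-w\|b_T\|\le\langle b_T,u\rangle\le2k\tau(\|b_T\|+M+w).$$
Thus $\|b_T\|\le2k\tau+w+\sqrt{2k\tau(M+w)}$. Finally, $\sqrt{2k\tau w}\le k\tau+w/2$. ∎

*Proof of Theorem 1.* Work on the events of Lemmas 2 and 3, and consider the last pass of a round. Every active client passes all its tests in this pass. The aggregation error is $\|b_S\|/|S|$, and $|S|\ge N-f$. For (1), it therefore suffices to show
$$\|b_S\|\lesssim A(\varphi):=\varphi\,\nu d^{1/4}\sqrt\Lambda+\gamma f\Lambda/m.$$
Recall that $\tau\lesssim\nu\sqrt\Lambda$ and $f\le N\le d$.

*Own residuals.* Apply Lemma 4 with $T=\{j\}$ and $u=r_j$, using Lemma 2(ii). This gives $\|b_j\|\lesssim\nu d^{1/4}\sqrt\Lambda+\gamma\Lambda/m$. Summing over the faulty clients gives $\|b_S\|\lesssim A(f)$.

*Pooled residual.* Apply Lemma 4 with $T=S$ and $u=x_S$, using Lemma 3. This gives
$$\|b_S\|\lesssim\big(f\tau\nu\sqrt{Nd}\big)^{1/2}+f\tau+w_N\lesssim A(f^{1/2}N^{1/4}).$$

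*Scan.* Let $T^*=\{j\in S:b_j\ne0\}$ and $k=|T^*|\le f$. We may assume $k\ge1$. Lemma 4 with $T=T_k$ and $u=x_{T_k}$ gives
$$\|b_{T_k}\|\lesssim\big(f\tau\nu\sqrt{fd}\big)^{1/2}+f\tau+w_f\lesssim A(f^{3/4}).$$
Put $w=Cw_f$ and $E=C(\nu^2f\sqrt{df\Lambda}+w_f^2)$. By Lemma 3, every $k$-subset $T$ of $S$ satisfies
$$\big|\langle x_T,y_T\rangle-\|b_T\|^2\big|\le2w\|b_T\|+E.$$
The set $T_k$ scores at least as high as $T^*$, and $b_{T^*}=b_S$. Hence $(\|b_S\|-w)^2\le(\|b_{T_k}\|+w)^2+2E$, and so
$$\|b_S\|\le\|b_{T_k}\|+2w+\sqrt{2E}\lesssim A(f^{3/4}).$$
This proves (1).

For (2), let $G_i=\|\nabla F_{S_i}(\theta^{(i-1)})\|$. Smoothness and (1) give
$$F_{S_i}(\theta^{(i)})\le F_{S_i}(\theta^{(i-1)})-\frac{G_i^2-\Delta^2}{2L}.$$
The losses are nonnegative, so a removal cannot increase $\sum_{j\in S}F_j(\theta)$. Multiplying by $|S_i|$ and telescoping gives
$$\sum_{i=1}^R|S_i|\,(G_i^2-\Delta^2)\le2L\sum_jF_j(\theta^{(0)}).$$
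Thus $\min_iG_i$ is at most $\Delta$ plus the square root in (2). Selecting the round by $\|\hat g_i\|$ instead of $G_i$ costs at most $2\Delta$. ∎

## Appendix B. Statistical Lower Bounds

Rescale so that $\sigma^2=s$. Each sample mean then has identity covariance. Let $q=d-N\ge4N$, and write $\mathbb R^d=\mathbb R^N\times\mathbb R^q$.

Fix sets $B_1,\dots,B_K\subseteq[N]$ of size $k$, which may overlap, and a number $a>0$. We require $Kk\le f$ and $aKk\le1$. Draw $v_1,\dots,v_K$ independently from $\mathsf N(0,aI_q)$, and set
$$\mu_j=\Big(\sqrt d\,e_j,\ \sum_{\ell:\,j\in B_\ell}v_\ell\Big),\qquad\mathcal F=\bigcup_\ell B_\ell,$$
where $e_j$ is the $j$-th basis vector of $\mathbb R^N$. At every model $\theta$, each client uploads $\theta-(\sqrt d\,e_j,0)$. This is the correct gradient for a normal client. The uploads reveal nothing about the $B_\ell$ or the $v_\ell$, and the faulty clients make no use of the samples.

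From the output of a protocol, define
$$\hat T=\{j\in[N]:\hat\theta_j<\sqrt d/(2N)\}.$$
The next lemma shows that an accurate protocol must expose most of the faulty clients.

**Lemma 5.** Suppose a protocol achieves error $\varepsilon_0=k\sqrt{Kaq}/(40N)$. Then, with probability at least $0.98$, there is a set $T\subseteq\mathcal F$ with
$$|\hat T\triangle T|\le\frac{aKk^2}{400}\qquad\text{and}\qquad\sum_\ell|B_\ell\setminus T|^2\le\frac{Kk^2}{16}.$$

*Proof.* Let $\bar\mu(T)$ be the average of $\mu_j$ over $j\notin T$. With probability at least $0.99$, some $T\subseteq\mathcal F$ satisfies $\|\hat\theta-\bar\mu(T)\|\le\varepsilon_0$.

Coordinate $j\le N$ of $\bar\mu(T)$ is zero for $j\in T$, and at least $\sqrt d/N$ otherwise. Each element of $\hat T\triangle T$ therefore contributes at least $d/(4N^2)$ to the squared error. This gives the first inequality.

For the second, let $Q$ be the $N\times K$ matrix with columns $\mathbf 1_{B_\ell}$. Given the samples, the $q$ coordinates of $(v_1,\dots,v_K)$ are independent Gaussian vectors in $\mathbb R^K$. Their common covariance is
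$$(a^{-1}I+Q^\top Q)^{-1}\succeq(a/2)I,$$
because $\|Q\|^2\le Kk\le1/a$. Given the samples, $\hat\theta$ is independent of the $v_\ell$.

Fix any $T\subseteq\mathcal F$ that violates the second inequality. The second block of $\bar\mu(T)$ is $\sum_\ell|B_\ell\setminus T|\,v_\ell/(N-|T|)$. Given the samples, it is an isotropic Gaussian whose variance per coordinate is at least
$$\frac{aKk^2}{32N^2}=\frac{50\,\varepsilon_0^2}{q}.$$
A ball has the largest Gaussian measure when it is centered at the mean. Hence, by the Chernoff bound,
$$\mathbb P(\|\hat\theta-\bar\mu(T)\|\le\varepsilon_0)\le\mathbb P(\chi^2_q\le q/50)\le(e/50)^{q/2}\le4^{-q}.$$
A union bound over all such $T$ costs at most $2^N4^{-q}\le0.01$. ∎

*Proof of Theorem 2.* Take $K=1$ and $k=\min\{f,\lfloor N/2\rfloor\}\ge f/2$. Form $B=B_1$ by choosing one client uniformly and independently from each pair $\{2i-1,2i\}$, $i\le k$. Define the score
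$$V=|\hat T\cap B|-|\hat T\cap([2k]\setminus B)|.$$
Suppose error $\varepsilon_0$ is achieved. On the event of Lemma 5,
$$V\ge|T|-|\hat T\triangle T|\ge3k/4-k/400.$$
Since $V\ge-k$ always, it follows that
$$\mathbb EV>0.7k.\tag{4}$$

Given $B$, the second blocks of the sample means form an $N\times q$ matrix with independent columns of law $\mathsf N(0,I+a\mathbf 1_B\mathbf 1_B^\top)$. The first blocks, and the deviations of the points from their sample means, are independent of this matrix and of $B$.

(a) Take $a=1/(2\sqrt{kq})$, so that $ak\le1$. Let $B$ and $B'$ differ in one pair. The two covariance matrices have equal determinants, and $|B\cap B'|=k-1$. By the Sherman–Morrison formula, the KL divergence between the two laws of the samples is
$$\frac q2\left(ak-\frac{a\,(k+a(k-1)^2)}{1+ak}\right)=\frac{qa^2(2k-1)}{2(1+ak)}\le\frac14.$$
By Pinsker's inequality, their total variation distance is below $0.36$.

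Now condition on the choices in all other pairs. The expected contribution of pair $i$ to $V$ is half the difference between the expectations of
$$\mathbf 1\{2i-1\in\hat T\}-\mathbf 1\{2i\in\hat T\}\in[-1,1]$$
under these two laws. It is therefore below $0.36$. Summing over the pairs contradicts (4). So no protocol achieves $\varepsilon_0=k^{3/4}q^{1/4}/(40\sqrt2\,N)$.

(b) Take $a=1/\sqrt q$. Then $ak\le1$, because $q\ge4d/5\ge f^2$. For a per-client filter, $\hat T$ is exactly the discarded set. Whether $j\in\hat T$ thus depends on the samples only through the sample of $j$.

The second block of that sample's mean has law $\mathsf N(0,(1+a)I_q)$ if $j\in B$, and $\mathsf N(0,I_q)$ otherwise. The KL divergence is $\frac q2(a-\ln(1+a))\le1/4$. Each of the $2k$ paired clients therefore contributes less than $0.18$ to $\mathbb EV$, which contradicts (4). So no per-client filter achieves $\varepsilon_0=kq^{1/4}/(40N)$.

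Restoring the scale $\sigma/\sqrt s$ proves both claims. ∎

## Appendix C. Computational Lower Bound

We keep the scaling and notation of Appendix B. Let $Z$ be a symmetric $N\times N$ matrix whose entries on and above the diagonal are independent centered Gaussians, with variance 2 on the diagonal and 1 elsewhere. Its law is invariant under orthogonal conjugation. We use [17, Theorem 4]: if $X_0$ is an $N\times q$ standard Gaussian matrix and $q/N^3\to\infty$, then
$$\operatorname{TV}\big(X_0X_0^\top,\ qI+\sqrt q\,Z\big)\to0.\tag{5}$$

The next lemma combines known devices [15], [16]. We include its proof because we need closeness jointly with the hidden set.

**Lemma 6.** Let $N=3n$, $k=o(\sqrt N)$, $q/N^3\to\infty$, $\lambda=1/\ln N$ and $a=\lambda/\sqrt q$. There is a randomized map, running in time polynomial in $N$ and $q$, that takes an $n$-vertex graph to an $N$-vertex graph $\mathcal G$ and a matrix $X\in\mathbb R^{N\times q}$. Up to total variation $o(1)$, it has the following properties.

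- (i) If the input is $G(n,1/2)$, then $\mathcal G$ is $G(N,1/2)$.
- (ii) If the input has a planted $k$-clique, then its image $B$ is a clique of $\mathcal G$ and a uniform $k$-subset of $[N]$. Given $B$, the columns of $X$ are independent with law $\mathsf N(0,I+a\mathbf 1_B\mathbf 1_B^\top)$.

*Proof.* *Filling the diagonal.* Draw $N$ fair bits as the diagonal of a symmetric binary matrix, and let $H$ be the number of ones. Except with probability $o(1)$, $H\ge n$. Embed the input graph by a uniform injection into the positions whose diagonal bit is one. Fill all remaining pairs with fair bits. The off-diagonal entries define $\mathcal G$, which gives (i).

In the planted case, compare this with the ideal law in which $B$ is uniform, all entries in $B\times B$ are one, and all other entries are fair. The two laws differ only in the joint law of $B$ and the diagonal. The ratio of the ideal probability to the actual probability is
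$$2^k\binom Hk\Big/\binom Nk=\prod_{i=0}^{k-1}\frac{2(H-i)}{N-i}.$$
This ratio tends to one in probability, since $H=N/2+O_{\mathbb P}(\sqrt N)$ and $k=o(\sqrt N)$. The total variation distance is therefore $o(1)$.

*Passing to Gaussian entries.* Let $\phi_\lambda$ be the density of $\mathsf N(\lambda,1)$. Replace each one on or above the diagonal by a draw from $\phi_\lambda$. Replace each zero by a draw from the density proportional to $(2\phi_0-\phi_\lambda)_+$, using rejection sampling from $\phi_0$.

A fair bit is mapped to a law whose total variation distance from $\mathsf N(0,1)$ is at most
$$\int(\phi_\lambda-2\phi_0)_+\le\mathbb P\big(\mathsf N(0,1)>\lambda^{-1}\ln2-\lambda/2\big)=e^{-\Omega(\ln^2N)}.$$
Add an independent standard Gaussian to each diagonal entry. The resulting symmetric matrix $W$ is, jointly with $B$, within $o(1)$ of $\lambda\mathbf 1_B\mathbf 1_B^\top+Z$.

*Passing to samples.* Let $\Sigma=I+a\mathbf 1_B\mathbf 1_B^\top$. The desired matrix has the law of $\Sigma^{1/2}X_0$. By (5), its Gram matrix is within $o(1)$ of
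$$q\Sigma+\sqrt q\,\Sigma^{1/2}Z\Sigma^{1/2}=qI+\sqrt q\,\big(\lambda\mathbf 1_B\mathbf 1_B^\top+\Sigma^{1/2}Z\Sigma^{1/2}\big).$$
Take an orthonormal basis that begins with $\mathbf 1_B/\sqrt k$. In this basis, the map $Z\mapsto\Sigma^{1/2}Z\Sigma^{1/2}$ rescales $N$ independent entries by $1+O(ak)$ and fixes the others. The KL divergence from the law of $Z$ is $O(Na^2k^2)=o(1)$. So the desired Gram matrix is within $o(1)$ of $qI+\sqrt q\,W$.

By invariance under right rotations, $\Sigma^{1/2}X_0$ given its Gram matrix $\Gamma$ has the law of $\Gamma^{1/2}U$, where $U$ is a uniform $N\times q$ matrix with orthonormal rows. Output $X=(qI+\sqrt q\,W)^{1/2}U$, or $X=0$ if $qI+\sqrt q\,W$ is not positive semidefinite. This gives (ii). ∎

*Proof of Theorem 3.* Suppose such a protocol exists. We may assume $\eta<\min\{\omega,1/2\}$. Set
$$\kappa=\min\{\omega,1/2\}-\eta,\qquad N=3n,\qquad k=\lfloor n^\kappa\rfloor,\qquad K=\Big\lfloor\frac{f}{100k}\Big\rfloor,$$
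and take $a=\lambda/\sqrt q$ as in Lemma 6. Then $K\to\infty$, and $aKk^2\le fk/\sqrt q\to0$. The error level of Lemma 5 satisfies
$$\varepsilon_0\ge c\,\frac{\sqrt{\lambda fk}\;d^{1/4}}{N}=\Omega\left(\sqrt\lambda\,N^{-\eta/2}\min\{f,f^{1/2}N^{1/4}\}\,\frac{d^{1/4}}N\right).$$
Hence the protocol achieves error $\varepsilon_0$ for large $N$.

Given an $n$-vertex graph, run the following test.

1. Compute $\mathcal G$ and $X$ by Lemma 6.
2. Draw independent uniform $k$-subsets $B_2,\dots,B_K$ of $[N]$, and independent vectors $v_2,\dots,v_K\sim\mathsf N(0,aI_q)$.
3. Use the rows of $X+\sum_{\ell\ge2}\mathbf 1_{B_\ell}v_\ell^\top$ as the second blocks of the sample means. Draw the first block for client $j$ from $\mathsf N(\sqrt d\,e_j,I_N)$.
4. Generate $s$ points with each sample mean by adding independent Gaussian deviations from the mean. The law of these deviations does not depend on $\mu_j$.
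5. Run the protocol for its polynomial time bound, with uploads $\theta-(\sqrt d\,e_j,0)$, and compute $\hat T$.
6. Answer "planted" if $J=\hat T\setminus\bigcup_{\ell\ge2}B_\ell$ is a clique of $\mathcal G$ with at least $k/4$ vertices.

If the input is $G(n,1/2)$, then with probability $1-o(1)$ the graph $\mathcal G$ has no clique that large. The test then answers "planted" with probability $o(1)$.

Otherwise, let $B_1$ be the image of the planted clique. Up to total variation $o(1)$, the protocol is running on the instance of Appendix B with independent uniform sets $B_1,\dots,B_K$. Since $aKk^2/400<1$, Lemma 5 shows that with probability at least $0.98$,
$$\hat T\subseteq\bigcup_\ell B_\ell\qquad\text{and}\qquad\sum_\ell|B_\ell\setminus\hat T|^2\le Kk^2/16.\tag{6}$$
When (6) holds, at most $K/4$ indices $\ell$ have $|B_\ell\setminus\hat T|\ge k/2$. Both the event (6) and the joint law of $(B_1,\dots,B_K,\hat T)$ are invariant under permuting the sets. Therefore, with probability at least $0.98\cdot\frac34$, the event (6) holds and $|B_1\cap\hat T|>k/2$.

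The expected size of $B_1\cap\bigcup_{\ell\ge2}B_\ell$ is at most $Kk^2/N\le k/100$. By Markov's inequality, this size exceeds $k/4$ with probability at most $0.04$. So, with probability at least $0.695-o(1)$, the set $J$ is contained in $B_1$ and has at least $k/4$ vertices. In that case the test answers "planted".

The test runs in polynomial time and has advantage above $1/2$ for all large $n$. This contradicts the planted clique conjecture. ∎
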